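\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Need}{\mathrm{Need}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\p}[1]{\mathit{#1}}

\begin{document}
\title{Number Restrictions in Guarded Hybrid Knowledge Bases:\\
Two Dichotomies for Ontologies in Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A g-hybrid knowledge base pairs a Description Logic ontology with a guarded logic program under the open answer set semantics. The known decision procedure excludes number restrictions. We determine exactly which number restrictions can be admitted, taking the ontology as fixed and the program as input. The ontology may use nominals, inverse roles and relations of any arity. It must be in a normal form in which subconcepts are named, and programs may use the names that occur in its number restrictions.

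The at-most restrictions define a directed graph on every model. If this graph never contains an infinite path, satisfiability is in 2-\textsc{exptime}; otherwise it is $\Sigma^1_1$-complete. If the ontology and the programs have only predicates of arity at most two, satisfiability is decidable exactly when these graphs do not contain arbitrarily large directed ladders. Both criteria are decidable.
\end{abstract}

\section{Introduction}

Most decidable combinations of Description Logics (DLs) and nonmonotonic rules rely on a safeness condition, which confines the predicates defined by the rules to named individuals (Rosati 2006). The \emph{g-hybrid knowledge bases} of Heymans et al.\ (2008a) use guardedness instead, so that their rules also apply to anonymous individuals. Heymans et al.\ prove that satisfiability is 2-\textsc{exptime}-complete for the DL $\mathcal{DLRO}$ without number restrictions. They single out the absence of number restrictions as a significant disadvantage of the framework.

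Number restrictions cannot simply be added. One functional relation makes the guarded fragment undecidable (Gr\"adel 1999). Even over binary relations, the $\mu$-calculus with inverses, nominals and counting is undecidable (Bonatti and Peron 2004), and guarded programs bring their own inverses, nominals and recursion. Open answer set formalisms with counting have therefore given up constants (Heymans et al.\ 2006) or inverses (Feier and Heymans 2013).

We keep the rules and ask which ontologies can be combined with them. For ontologies in normal form (Section~\ref{sec:normal}) we give a complete answer. Write $d\to e$ if an at-most restriction on $d$ counts a tuple that contains $e$.
\begin{itemize}
\item Reasoning with arbitrary guarded programs is decidable iff no model of the ontology has an infinite $\to$-path. In that case the number restrictions can be compiled into a guarded program, and the 2-\textsc{exptime} bound is retained. In every other case the problem is $\Sigma^1_1$-complete.
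\item Suppose that all predicates have arity at most two, as in OWL. Then reasoning is decidable iff the models do not contain arbitrarily large \emph{ladders}, that is, two $\to$-paths with many disjoint $\to$-paths from the first to the second.
\end{itemize}
One can decide on which side of either line an ontology lies.

As an illustration, take disjoint concepts $\p{Employee}$ and $\p{Department}$ and the roles
\[
\begin{array}{lcl}
\p{boss}&\subseteq&\p{Employee}\times\p{Employee},\\
\p{worksIn}&\subseteq&\p{Employee}\times\p{Department},\\
\p{partOf}&\subseteq&\p{Department}\times\p{Department}.
\end{array}
\]
If only $\p{worksIn}$ is functional, reasoning with guarded programs of any arity is decidable. If exactly two of the roles are functional, it is undecidable with ternary predicates, but decidable with binary ones. If all three are functional, it is undecidable even with binary predicates.

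The second dichotomy is the harder one. A binary guarded rule cannot look at two rungs of a ladder together. We show that it can compare them nevertheless, through the order in which atoms are derived. In the absence of ladders, models need not be tree-like, and we obtain tree-like ones by merging parts of a model without making any derivation circular.

Section~\ref{sec:prel} fixes the languages and Section~\ref{sec:results} states the results. Sections~\ref{sec:translation} and~\ref{sec:functions} prove the first dichotomy, and Section~\ref{sec:binary} proves the second. Related work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

\subsection{G-hybrid Knowledge Bases}

A rule has a disjunction of literals as its head and a conjunction of literals as its body. The head contains at most one positive atom, which is not an equality. A \emph{free rule} has the form $q(\vec X)\lor\naf q(\vec X)\gets$, and declaring $q$ \emph{free} means adding this rule. A program is \emph{guarded} if every other rule has a positive body atom, possibly $X=X$, that contains all its variables. It is \emph{binary} if its predicates have arity at most two. A g-hybrid knowledge base $(\Sigma,P)$ consists of an ontology $\Sigma$ and a guarded program $P$.

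We restate the semantics of Heymans et al.\ (2008a) in terms of derivations. A \emph{rule atom} is an atom whose predicate is neither equality nor a predicate of $\Sigma$. Consider a structure for the symbols of $\Sigma$ and $P$; names need not be unique. A ground instance of a rule is \emph{active} if its body is true and its negative head literals are false. A rule atom is \emph{derivable} if it is the positive head atom of an active instance whose positive rule atoms in the body are all derivable. Its \emph{rank} is the finite stage at which this induction first produces it. The structure is a \emph{model} of $(\Sigma,P)$ if it satisfies $\Sigma$ and the rules classically and every true rule atom is derivable. Elementary substructures of models are models, so we take all models to be countable.

We study the existence of a model. Satisfiability of a predicate $q$ reduces to this by adding $\p{goal}\gets q(\vec X)$ and $\gets\naf\p{goal}$.

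A \emph{guarded condition} is a sentence $\forall\vec x\,(G\to\psi)$, where the atom $G$ contains $\vec x$ and $\psi$ is a Boolean combination of atoms and existentially quantified atoms. A guarded program can impose such a condition: it defines the subformulas of $\psi$ by nonrecursive rules and adds one constraint. The new predicates have arity at most $|\vec x|$.

We use two known results repeatedly. Satisfiability of guarded programs is 2-\textsc{exptime}-complete (Heymans et al.\ 2008a,b). Given $k$ and a monadic second-order sentence, one can decide whether the sentence has a countable model of treewidth at most $k$ (Courcelle 1989).

\subsection{Ontologies in Normal Form}\label{sec:normal}

A \emph{unary atom} has the form $R(x,\dots,x)$ or $x=o$, with $o$ a constant. For a nonempty tuple $\vec y$, a \emph{role formula} $\rho(x,\vec y)$ is a Boolean combination of unary atoms and of constant-free relational atoms that contain all of $x,\vec y$. It must be false whenever all atoms of the second kind are false.

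\begin{definition}
A \emph{normal ontology} is a finite set of axioms of the forms
\[
\forall x\,\alpha(x),\qquad
\forall x\,(\alpha(x)\to\exists^{\ge k}\vec y\,\rho(x,\vec y)),\qquad
\forall x\,(\alpha(x)\to\exists^{\le k}\vec y\,\rho(x,\vec y)),
\]
where $\alpha$ is a Boolean combination of unary atoms, $\rho$ is a role formula, and the quantifiers count tuples. An at-most axiom is \emph{proper} if $k\ge1$. The ontology is \emph{binary} if its predicates have arity at most two and its role formulas have two variables.
\end{definition}

Value restrictions and role inclusions are at-most axioms with $k=0$. Every $\mathcal{DLRO}$ or $\mathcal{ALCHOIQ}$ ontology becomes normal when its subconcepts are named and each $\top_n$ is read as a relation name. Our theorems concern the normal ontology, and programs may use its symbols.

The lower bounds below use no symbols of $\Sigma$ beyond those in its proper axioms. All other symbols may thus be hidden from the programs. In particular, the theorems apply to normalised $\mathcal{SHOIQ}$ ontologies if the programs use simple roles only. Indeed, the usual elimination of transitivity (Tobies 2001) adds no proper axiom and preserves the possible extensions of concept names and simple roles.

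\section{Rays and Ladders}\label{sec:results}

Fix a normal ontology $\Sigma$ and a structure for its symbols. The \emph{type} of an element is the set of unary atoms that it satisfies. An \emph{edge} is a set of at least two elements that is the set of arguments of a true atom. The \emph{port} of an edge $E$ at $d\in E$ is the isomorphism type of $(E,d)$, where we record the types of the elements and the true atoms whose set of arguments is exactly $E$.

If $\rho(d,\vec e)$ holds, we call $\vec e$ a \emph{$\rho$-tuple at $d$}, and say that it \emph{lies on} the set formed by $d$ and $\vec e$. This set is $\{d\}$ or an edge. The number of $\rho$-tuples at $d$ that lie on a given edge depends only on its port at $d$.

\begin{definition}
An edge is \emph{counted at $d$} if, for some at-most axiom with $\alpha(d)$, a $\rho$-tuple at $d$ lies on it. There is a \emph{step} $d\to e$ if $e\ne d$ belongs to an edge counted at $d$. The \emph{star} of $d$ consists of its type and the multiset of the ports of the edges counted at $d$.
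\end{definition}

One star is \emph{contained} in another if the types agree and the first multiset is contained in the second. Only finitely many stars occur in models of $\Sigma$, so there is a bound $\Delta\ge2$ on the number of steps that leave an element. Adding an edge that is not counted at $d$ preserves all axioms at $d$. We write $\cl(X)$ for the set of elements reachable from $X$ in zero or more steps. A \emph{path} is a sequence of distinct elements $d_0\to d_1\to\cdots$.

\begin{definition}
A \emph{ray} is an infinite path. An \emph{$n$-ladder} consists of two disjoint paths, its \emph{rails}, and $n$ pairwise disjoint paths, its \emph{rungs}. Each rung starts on the first rail, ends on the second, and otherwise avoids both. The ontology $\Sigma$ is \emph{ray-free} if none of its models has a ray. It is \emph{ladder-free} if, for some $n$, none of its models has an $n$-ladder.
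\end{definition}

Let $\Sat(\Sigma)$ be the problem of deciding, given a guarded program $P$, whether $(\Sigma,P)$ has a model. Let $\Sat_2(\Sigma)$ be its restriction to binary programs.

\begin{theorem}\label{th:ray}
Let $\Sigma$ be a normal ontology.
\begin{enumerate}
\item[(a)] If $\Sigma$ is ray-free, then $\Sat(\Sigma)$ reduces in polynomial time to satisfiability of guarded programs. It is thus in 2-\textsc{exptime}, and it is complete for this class if $\Sigma$ has an infinite model.
\item[(b)] Otherwise $\Sat(\Sigma)$ is $\Sigma^1_1$-complete. If $\Sigma$ is binary, predicates of arity at most three suffice for hardness.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:ladder}
Let $\Sigma$ be a binary normal ontology. Then $\Sat_2(\Sigma)$ is decidable iff $\Sigma$ is ladder-free.
\end{theorem}

\begin{theorem}\label{th:meta}
It is decidable whether a normal ontology is ray-free, and whether a binary normal ontology is ladder-free.
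\end{theorem}

\begin{example}
Let $\p{worksIn}$ be functional, and add a functional role $\p{manager}$ from departments to employees. Alternating the two roles gives a ray. With the further axiom $\p{manager}\sqsubseteq\p{worksIn}^-$, every path has at most two steps. So an ontology can be ray-free although its functional roles form a cycle in the schema.
\end{example}

\begin{example}
Let $\p{left}$ and $\p{right}$ be functional, and let every element have at most one predecessor under their union. Each connected component of the step graph then has at most one undirected cycle, so there is no 3-ladder. Axioms that are not proper create no steps. Hence binary programs remain decidable over these roles and any $\mathcal{ALCHOI}$ axioms. Without the restriction on predecessors, the two functional roles admit all ladders.
\end{example}

\section{Translation of Ray-free Ontologies}\label{sec:translation}

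Suppose that $\p{worksIn}$ is the only functional role. Replace each variable by a pair, whose second component stands for the department of the first. A guard that mentions an employee now mentions her department too, and functionality becomes a guarded condition. In general, we replace a variable by a tuple that lists its closure.

\begin{proof}[Proof of Theorem~\ref{th:ray}(a)]
By compactness, the paths in models of $\Sigma$ have bounded length. Hence $|\cl(\{d\})|\le b$ for a constant $b$. Identify two words over $\{1,\dots,\Delta\}$ if they define the same composite map on every set of at most $b$ elements with $\Delta$ unary functions. The quotient is a finite monoid $M$.

In a model of $\Sigma$, let $f_1(d),\dots,f_\Delta(d)$ list the successors of $d$, padded with $d$ itself. Each set $\cl(\{d\})$ is closed under these functions. They therefore define a right action of $M$, and all successors of $d$ lie in $dM$.

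We first construct a program $Q$ that may use terms $Xm$, for $m\in M$, and is interpreted over sets with an $M$-action. It consists of $P$, free rules for the predicates of $\Sigma$, and the following guarded conditions.
\begin{itemize}
\item Each axiom $\forall x\,\alpha(x)$.
\item For each at-least axiom, with a new free predicate $W$: $\alpha(x)$ implies $\exists\vec y_1\dots\vec y_k\,W(x,\vec y_1,\dots,\vec y_k)$, and this atom implies that the $\vec y_i$ are distinct $\rho$-tuples at $x$.
\item For each at-most axiom: $\alpha(x)\land\rho(x,\vec y)$ implies that each member of $\vec y$ equals some $xm$. We state this once for every atom of $\rho$ that contains all variables, with that atom as the guard.
\item For each at-most axiom: $\alpha(x)$ implies that at most $k$ distinct tuples over $xM$ are $\rho$-tuples at $x$. This is quantifier-free in the terms $xm$.
\end{itemize}
These conditions imply $\Sigma$, and every model of $\Sigma$ can be expanded to satisfy them. So $Q$ has a model iff $(\Sigma,P)$ has one. We may assume that $Q$ contains a constant.

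To remove the action, replace each variable $X$ by $\hat X=(X_n)_{n\in M}$, each constant $c$ by $\hat c=(c_n)_{n\in M}$, and each term $Xm$ by $(X_{mn})_{n\in M}$. Arities are multiplied by $|M|$. Add a free predicate $\p{Dom}$, with constraints saying that it contains every $\hat c$ and is closed under each map $(X_n)_n\mapsto(X_{mn})_n$. Relativise the program to $\p{Dom}$, by adding the atoms $\p{Dom}(\hat X)$ to the bodies of non-free rules and by constraining the arguments of atoms introduced by free rules. Finally, replace equality by a predicate defined by $\p{Eq}(\hat X,\hat X)\gets\p{Dom}(\hat X)$. The result $\hat Q$ is an ordinary guarded program of size polynomial in that of $P$.

For any set $D$, the equation $(xm)_n=x_{mn}$ defines an action of $M$ on $D^M$. In a model of $\hat Q$, the extension of $\p{Dom}$ is closed under this action. The ground instances of $Q$ over it are those of the translated rules, so it carries a model of $Q$. Conversely, if $Q$ has a model with domain $D$, then $d\mapsto(dn)_{n\in M}$ is an injection into $D^M$ that respects the action. Taking its image as $\p{Dom}$ gives a model of $\hat Q$.

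For hardness, take a guarded program whose symbols do not occur in $\Sigma$, and relativise it to a nonempty free unary predicate that contains its constants. If $\Sigma$ has an infinite model, the result is satisfiable with $\Sigma$ iff the original program is satisfiable.
\end{proof}

\section{From Number Restrictions to Functions}\label{sec:functions}

An axiom that allows five successors does not make any one of them unique. It does so once the program has used up the whole allowance.

\begin{definition}
A step $d\to e$ in a model of $\Sigma$ is \emph{tight} if there are an edge $E$ containing $d,e$ and a proper axiom $\forall x\,(\alpha\to\exists^{\le k}\vec y\,\rho)$ such that $\alpha(d)$ holds and $m+w>k$. Here $m$ is the number of $\rho$-tuples at $d$, and $w$ is the number of those that lie on $E$.
\end{definition}

\begin{lemma}\label{lem:fun}
For a new binary predicate $S$ there is a set $\mathrm{Fun}(S)$ of guarded conditions, with auxiliary free predicates, such that in models of $\Sigma$:
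\begin{enumerate}
\item[(i)] $\mathrm{Fun}(S)$ implies that $S$ is a partial function;
\item[(ii)] every partial function consisting of tight steps satisfies $\mathrm{Fun}(S)$, for some choice of the auxiliary predicates.
\end{enumerate}
If $\Sigma$ is binary, the conditions have at most two variables and binary predicates.
\end{lemma}

\begin{proof}
A \emph{certificate} $c$ consists of a proper axiom, numbers $1\le w\le m\le k<m+w$, and a position $i$ in $\vec y$. For each certificate take predicates $A_c$ and $L_{c,1},\dots,L_{c,m}$. The conditions are as follows.
\begin{itemize}
\item The $A_c$ are pairwise disjoint, and $A_c(x)$ implies $\alpha(x)\land\bigwedge_j\exists\vec y\,L_{c,j}(x,\vec y)$.
\item For each $c$, the $L_{c,j}$ are pairwise disjoint and imply $\rho$.
\item If $L_{c,1}(x,\vec y)$, then on the set formed by $x$ and $\vec y$ there lies an $L_{c,j}$-tuple at $x$ for every $j\le w$, and no $L_{c,1}$-tuple at $x$ other than $\vec y$. This is quantifier-free.
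\item If $S(x,y)$, then for some $c$ we have $A_c(x)$, and $y$ is the $i$th member of an $L_{c,1}$-tuple at $x$.
\end{itemize}
Suppose that $A_c(d)$ holds and that there are two $L_{c,1}$-tuples at $d$. They lie on different sets. So there are at least $2w+(m-w)>k$ distinct $\rho$-tuples at $d$, which is impossible. This gives (i). For (ii), assign to $d$ the certificate of its step, and number the $\rho$-tuples at $d$ starting with those on $E$.
\end{proof}

Next we show that a prescribed pattern of steps can be made tight. A star is \emph{frequent} in a model if infinitely many elements have it. The elements with other stars are \emph{rare}. There are finitely many rare elements, and they include the nominals. Treating them separately follows the model constructions for two-variable logic with counting (Gr\"adel et al.\ 1997).

\begin{lemma}\label{lem:complete}
Let $\mathcal I$ be a model of $\Sigma$ with set of rare elements $Z_0$. Let $H$ be a countable structure on $Z_0$, with the same types, and on a nonempty set of new elements. Suppose that
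\begin{itemize}
\item every edge of $H$ contains at least two new elements and is counted at no element of $Z_0$;
\item the star of every new element is contained in a frequent star of $\mathcal I$.
\end{itemize}
Then adding elements and edges turns $H$ into a model of $\Sigma$ in which all steps of $H$ are tight. If $H$ has finite treewidth, so does this model.
\end{lemma}

\begin{proof}
For each $z\in Z_0$ choose finitely many edges of $\mathcal I$ at $z$ that include the counted ones and satisfy the at-least axioms at $z$. Call these \emph{base edges}, and let $Z_1$ consist of $Z_0$ and their elements. Add $Z_1$ and the base edges to $H$. No other edge of $\mathcal I$ is counted at an element of $Z_0$.

To \emph{copy} an edge from $e\notin Z_0$ to $u$ is to add an isomorphic edge in which $u$ replaces $e$, the elements of $Z_0$ stay, and all other elements are replaced by fresh ones. For each $d\in Z_1\setminus Z_0$, copy from $d$ to $d$ all edges of $\mathcal I$ at $d$ that are not base edges.

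Then treat every new or fresh element $u$ as follows. Choose $e\notin Z_1$ in $\mathcal I$ whose star contains the present star of $u$. Copy from $e$ to $u$ all uncounted edges, and as many counted edges as are needed to make the stars equal. For a fresh $u$, such an $e$ exists because $u$ has a single edge and replaces an element whose star is contained in a frequent one. This process continues for $\omega$ rounds.

No two edges get the same set of elements. This is clear for a copy with a fresh element. A copy without one has exactly one element outside $Z_0$, whereas the edges that $u$ had before its treatment have at least two. Different edges at $e$ have different copies. For $d\in Z_1\setminus Z_0$, a copy without fresh elements is the original edge.

Every element outside $Z_0$ now has the star of an element of $\mathcal I$ and at least its uncounted ports. Elements of $Z_0$ have their base edges and further uncounted edges. So $\Sigma$ holds.

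To obtain tightness, take each edge $E$ of $H$ that is counted at a new element $u$. Copy it from $u$ to $u$ for as long as the at-most axioms at $u$ permit. Each copy has a fresh element, which is treated as above. When the copying stops, one more copy would violate an axiom, and this says that $m+w>k$.

Outside the finite set $Z_1$, all additions are attached to $H$ in a tree-like way. This gives the claim about treewidth.
\end{proof}

\begin{lemma}\label{lem:ray}
If $\Sigma$ is not ray-free, it has a model of finite treewidth with a ray of tight steps.
\end{lemma}

\begin{proof}
Take a model with a ray. By K\"onig's lemma it has a ray $d_0\to d_1\to\cdots$ in which $d_i$ is at distance $i$ from $d_0$. Choose an edge $E_i$ that contains $d_{i+1}$ and is counted at $d_i$. Then $E_i\ne E_{i+1}$, since otherwise $d_i\to d_{i+2}$. After dropping an initial segment, the ray avoids the rare elements and their successors. So no $E_i$ is counted at a rare element.

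Form $H$ from new elements $u_i$ and a copy of each $E_i$. In this copy $u_i,u_{i+1}$ replace $d_i,d_{i+1}$, rare elements stay, and the other elements are replaced by further new ones. The star of $u_i$ is contained in that of $d_i$, and Lemma~\ref{lem:complete} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ray}(b)]
The existence of a countable model is a $\Sigma^1_1$ property. For hardness, we reduce from the question whether a set of tiles can tile $\mathbb N^2$ so that a given tile $t_0$ occurs infinitely often in the first row. This is $\Sigma^1_1$-complete (Harel 1986).

Take a new constant $o$ and free predicates $S,G,H,V$ and $T_t$, for each tile $t$. Impose $\mathrm{Fun}(S)$, $G(o,o)$ and the following conditions.
\begin{itemize}
\item $G(x,y)$ implies $\exists x'H(x,x',y)$, $\exists y'V(x,y,y')$, and exactly one $T_t(x,y)$.
\item $H(x,x',y)$ implies $S(x,x')$, $G(x',y)$, and that the tiles of $(x,y)$ and $(x',y)$ match horizontally.
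\item $V(x,y,y')$ implies $S(y,y')$, $G(x,y')$, and that the tiles of $(x,y)$ and $(x,y')$ match vertically.
\end{itemize}
Add the rules
\[
\p{rec}(X)\gets T_{t_0}(X,o),\qquad
\p{rec}(X)\gets S(X,Y),\p{rec}(Y),\qquad
\gets G(X,o),\naf\p{rec}(X).
\]
In a model, $S$ is a partial function and all $x_i=S^i(o)$ are defined. The tiles of the pairs $(x_i,x_j)$ form a tiling. A derivation of $\p{rec}(x_i)$ yields an occurrence of $t_0$ at some $(x_j,x_0)$ with $j\ge i$. Conversely, by Lemmas~\ref{lem:fun} and~\ref{lem:ray}, any such tiling can be laid out on the pairs of a tight ray.
\end{proof}

\section{Binary Programs}\label{sec:binary}

Unless stated otherwise, $\Sigma$ is now binary. Edges are pairs, whose elements we call \emph{neighbours}. An edge is \emph{two-way} if it carries steps in both directions, and a step is \emph{one-way} if its reverse is not a step. The port of a step $d\to e$ is that of its edge at $d$. For a port $\eta$, let $\eta^-$ be the port at the other end. Let $N$ be the number of ports.

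\subsection{Recognising Ladders}

A set $\Pi$ of stars is \emph{realisable} if all its members are frequent in one model. If $\Pi$ is not realisable, compactness gives an $n$ such that no model has $n$ elements of each star in $\Pi$. There are finitely many sets $\Pi$. Hence there is a constant $n_0$ such that every model has a set $Z$ of at most $n_0$ elements outside which the stars form a realisable set. We call $Z$ its \emph{exceptional set}.

Fix $\Pi$. A list of ports is \emph{compatible} if their distinguished elements have the same type, and this type together with the counted ports of the list is contained in a star of $\Pi$. For counted ports $\eta,\theta,\zeta$ we define:
\begin{itemize}
\item $\eta\leadsto\theta$ if $(\eta^-,\theta)$ is compatible;
\item $(\eta,\theta)$ is a \emph{turn} if $\eta\leadsto\theta\leadsto^*\eta$;
\item $\zeta$ \emph{leaves} this turn if $(\eta^-,\theta,\zeta)$ is compatible, and \emph{enters} it if $(\eta^-,\theta,\zeta^-)$ is compatible.
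\end{itemize}
A port is \emph{prolific} if it is $\leadsto^*$-reachable from a port that leaves a turn. A step is prolific if its port is. The set $\Pi$ is \emph{dangerous} if some prolific port enters a turn.

A \emph{walk} is a sequence $v_0\to v_1\to\cdots$ with $v_{i+2}\ne v_i$, all of whose elements have stars in $\Pi$. Consecutive steps of a walk are related by $\leadsto$, so every step after a prolific one is prolific. If the port of a step occurs again later, this step and the next form a turn. Thus:
\begin{equation}\label{eq:turns}
\text{a walk makes a turn at all but at most $N$ of its interior positions.}
\end{equation}

\begin{lemma}\label{lem:danger}
$\Sigma$ is ladder-free iff no realisable set is dangerous. If $\Sigma$ is not ladder-free, there are $p,q,r\ge1$ with the following property. For every $n\ge1$ and every permutation $\pi$ of $\{0,\dots,n-1\}$, some model has a ladder of tight steps whose rails have lengths $(n-1)p$ and $(n-1)q$, and whose $i$th rung has length $r$ and leads from position $ip$ to position $\pi(i)q$.
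\end{lemma}

\begin{proof}
Remove the exceptional set from an $n$-ladder. Some pair of the remaining rail segments is joined by at least $(n-n_0)/(n_0+1)^2$ intact rungs. If $n$ is large, then by \eqref{eq:turns} one of these rungs starts and ends at turns of the rails. Its first step leaves a turn, so its last step is prolific, and this step enters a turn.

Conversely, a dangerous set provides two $\leadsto$-cycles, of lengths $p$ and $q$, and a chain $\zeta_1\leadsto\dots\leadsto\zeta_r$ that leaves the first and enters the second. Label the rails of the required ladder periodically with the cycles, and label each rung with the chain. The ports at every vertex are compatible. If the set is realisable, Lemma~\ref{lem:complete} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:meta}]
For binary $\Sigma$, each star is definable in two-variable logic with counting. Using a new injective, non-surjective function, this logic can also say that a star is frequent. So realisability is decidable (Gr\"adel et al.\ 1997), and Lemma~\ref{lem:danger} reduces ladder-freeness to a finite check.

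Now let $\Sigma$ have any arity. Extend it by a first-order sentence about a new relation $F$. The sentence says that $F$ is an injective partial function consisting of steps, and that its range is properly contained in its domain. The extension is satisfiable iff $\Sigma$ is not ray-free. In that case it has a model of finite treewidth, by Lemma~\ref{lem:ray}. We search in parallel for a refutation and for a $k$ such that there is a model of treewidth at most $k$.
\end{proof}

\subsection{Undecidability with Ladders}

We reduce from Post's correspondence problem for pairs $(x_i,y_i)$ of nonempty words. Give the letters of $x_i$ the mark $1$ and those of $y_i$ the mark $2$. Let $L$ be the regular language of nonempty concatenations of the marked words $x_iy_i$. The instance is solvable iff, in some word of $L$, the letters marked $1$ and the letters marked $2$ spell the same word. The second rail of a ladder will hold a word of $L$, and the first rail will pair up its letters.

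\begin{proof}[Proof of Theorem~\ref{th:ladder}, ``only if'']
Let $p,q,r$ be as in Lemma~\ref{lem:danger}. Take new constants $a,b$ and free predicates $S,R$ with $\mathrm{Fun}(S)$ and $\mathrm{Fun}(R)$. The program computes the elements that are $S$-reachable from $a$, and requires one of them to have no $S$-successor. These elements thus form a finite sequence without repetitions. The same is done for $b$.

Free unary predicates count the positions in the first sequence modulo $2p$, and those in the second modulo $q$. The elements at positions divisible by $2p$ in the first sequence are \emph{cells}. Those at positions divisible by $q$ in the second are \emph{nodes}. For a cell $u$ put
\[
g_1(u)=R^r(u),\qquad g_2(u)=R^r(S^p(u)).
\]
The program guesses a marked letter for each node, and checks with a run of an automaton that the nodes spell a word of $L$. Let $v^h_0,v^h_1,\dots$ be the nodes with mark $h$. Constraints require that
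\begin{itemize}
\item for every cell $u$, each $g_h(u)$ is defined and is a node with mark $h$;
\item $g_1(u)$ and $g_2(u)$ carry the same letter, and one is the last node of its mark iff the other is;
\item the first cell $u_0$ satisfies $g_h(u_0)=v^h_0$ for $h=1,2$.
\end{itemize}

For a cell $u$, write $u^+$ and $u^-$ for the next and the previous cell. For a node $v$, write $v^+$ and $v^-$ for the next and the previous node with the same mark. These lie at a bounded distance from $v$, since all $x_i$ and $y_i$ are nonempty. We add the following rules, for cells $u$ and $h=1,2$. A premise about a nonexistent neighbour is omitted.
\[
\begin{array}{rcl}
\p{in}(u_0)&\gets&\\
\p{hit}(g_h(u))&\gets&\p{in}(u)\\
\p{ev}(u)&\gets&\p{ev}(u^-),\ \p{hit}(g_1(u)^+),\ \p{hit}(g_2(u)^+)\\
\p{ack}(g_h(u))&\gets&\p{ev}(u)\\
\p{in}(u^+)&\gets&\p{in}(u),\ \p{ack}(g_1(u)^-),\ \p{ack}(g_2(u)^-)
\end{array}
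\]
Constraints require $\p{in}$ and $\p{ev}$ of every cell, and $\p{hit}$ of every node.

All this is expressible by a binary guarded program. Each function used is a finite union of chains of $S$- and $R$-atoms with unary tests, where backward moves stay within the relevant sequence. Auxiliary unary predicates carry a premise or a conclusion along such a chain, one edge at a time. Being first or last is defined by stratified negation.

Suppose that the instance has a solution whose common word has length $n$. By Lemma~\ref{lem:danger}, choose a ladder with $2n$ rungs such that the $k$th cell $u_k$ has $g_h(u_k)=v^h_k$. Let $S$ consist of the steps of the rails and $R$ of those of the rungs. The atoms $\p{in}(u_0)$ and $\p{in}(u_1)$ are derivable. For $k=0,1,\dots$ we then derive, in this order,
\[
\p{hit}(v^h_{k+1}),\qquad \p{ev}(u_k),\qquad \p{ack}(v^h_k),\qquad \p{in}(u_{k+2}),
\]
skipping elements that do not exist. This gives a model.

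Conversely, take a model. Since $\p{hit}(v^h_k)$ is derivable, there is a first cell $f_h(k)$ that $g_h$ maps to $v^h_k$. We show by induction that $f_1(k)=f_2(k)$. This holds for $k=0$. Suppose that $f_1(k)=f_2(k)=u$. Then $v^1_{k+1}$ exists iff $v^2_{k+1}$ does. Suppose that they exist and, by symmetry, that $u'=f_1(k+1)$ strictly precedes $u''=f_2(k+1)$. The ranks of $\p{in}$ and $\p{ev}$ increase along the cells. Comparing atoms by rank, we get
\[
\p{in}(u'')<\p{hit}(v^2_{k+1})<\p{ev}(u)<\p{ack}(v^1_k)<\p{in}(u'^+)\le\p{in}(u'').
\]
The first and third inequalities hold because $u''$ and $u$ are the first cells mapped to the respective nodes. The second and fourth come from the only rules that derive $\p{ev}(u)$ and $\p{in}(u'^+)$. This is a contradiction. Hence $v^1_k$ and $v^2_k$ share a cell for every $k$, and the two marks spell the same word.
\end{proof}

\subsection{Decidability without Ladders}

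Let $\Sigma$ be ladder-free and let $P$ be binary. We show that, if $(\Sigma,P)$ has a model, it has one that becomes a forest when a bounded set is removed. Here \emph{bounded} means bounded by a computable function of $P$.

We first make the rules local. Replace nullary atoms by unary atoms about a constant. For each constant $c$, add a fact $\p{is}_c(c)$, and use $\p{is}_c$ in place of equalities with $c$. Add a free predicate $\ell_c$ with the conditions $\forall x\exists y\,\ell_c(x,y)$ and $\forall xy\,(\ell_c(x,y)\to\p{is}_c(y))$. Outside the new facts, replace an atom $A(X,c)$ by a synonym $A_c(X)$, defined by
\[
A_c(X)\gets\ell_c(X,Y),A(X,Y),\qquad A(X,Y)\gets\ell_c(X,Y),A_c(X).
\]
A ground atom is treated one constant at a time; in the last replacement, $X$ is any variable of the rule, or a new one if there is none. If a guard is $X=Y$, identify the two variables. These changes preserve satisfiability. Apart from free rules and the facts $\p{is}_c(c)$, every rule is now constant-free and concerns one element or two elements joined by a true atom.

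From now on, types, edges and neighbours refer to all symbols of $\Sigma$ and $P$, while steps and stars still refer to $\Sigma$. The type of an edge records all atoms on its two elements. A \emph{fact of $x$} is a true rule atom whose only element is $x$.

A rule atom on two distinct elements can only be derived by rules on that pair. Hence it follows from the facts of these two elements. Moreover, a fact of $x$ follows from facts of smaller rank of $x$ and of at most one neighbour, its \emph{supporter}, by rules on these elements alone. The validity of such a \emph{local inference} depends only on the types involved. So a structure assembled from the element and edge types of a model, with one element for each constant, is again a model provided that it satisfies $\Sigma$ and its facts are derivable by local inferences.

In any model, choose for each $x$ a set $\Need(x)$ of neighbours. It contains the successors of $x$, enough witnesses for the at-least axioms, and the supporters of its facts. Let $\delta$ bound both $|\Need(x)|$ and the number of facts of an element.

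\begin{lemma}\label{lem:closure}
If $(\Sigma,P)$ has a model, it has one with a bounded set $X$ containing the constants such that, for $C=\cl(X)$,
\begin{enumerate}
\item[(i)] the stars in $C\setminus X$ form a realisable set;
\item[(ii)] every edge within $C\setminus X$ carries a step;
\item[(iii)] every component of the complement of $C$ is a tree with at most one edge to $C\setminus X$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each type and each set $\Gamma$ of its facts, select $(\delta+1)^2$ elements of that type for which the largest rank in $\Gamma$ is as small as possible. If there are fewer, select them all. Let $X_0$ consist of the selected elements and the exceptional set. For $y\notin X_0$, a \emph{$t$-substitute} of $y$ is an element of $X_0$ of the same type at which all facts that have rank below $t$ at $y$ also have rank below $t$. There are always at least $(\delta+1)^2$ of them. Put
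\[
X_1=X_0\cup\Need(X_0),\qquad X=X_1\cup\Need(X_1),\qquad C=\cl(X).
\]

Keep the elements of $C$. For $x\in C$ and $y\in\Need(x)$, keep the edge $\{x,y\}$ if $x\to y$, or $x\in X_1$, or $y\in X_0$. Delete everything else.

Suppose that $x\in C$ has lost its edge to $y\in\Need(x)$. Then $x\notin X_1$, $y\notin X_0$, and the edge is not counted at any of its ends in $C$. For each $t$ that is $0$ or the rank of a fact of $x$, give $x$ a replacement edge of the same type. If $y\in C$, it leads to a $t$-substitute of $y$. Otherwise it leads to a fresh copy of $y$ with \emph{deadline} $t$.

A copy of $y$ with deadline $t$ in turn receives an edge for each $z\in\Need(y)$ other than the original of its parent. This edge leads to $z$ if $z\in X_0$, to a $t$-substitute if $z\in C\setminus X_0$, and to a fresh copy with deadline $t$ if $z\notin C$. In the first two cases it is not counted at its far end, because $C$ is closed under steps and $y\notin C$.

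An element requires at most $\delta(\delta+1)$ substitutes and has at most $\delta$ other neighbours in $X_0$. So we can choose the substitutes without using any pair twice. All stars and witnesses are preserved. Hence $\Sigma$ and (i)--(iii) hold.

It remains to check derivability, for which we use the old ranks. Assume that all facts of rank below $t$ on $C$ are derivable. By an inner induction on rank, so are all facts of rank below $t$ on copies with deadline $t$: at substitutes they use only facts of rank below $t$. Hence the facts of rank $t$ on $C$ are derivable. Once all facts on $C$ are available, a final induction on rank gives the remaining facts of the copies.
\end{proof}

Put $m=\Delta^{N+2}$. A \emph{decomposition of height $h$} of a model consists of a finite set $X$ containing the constants, and a partition of the other elements into \emph{pieces}, such that:
\begin{itemize}
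\item each piece induces a tree;
\item every edge between different pieces carries a one-way step, called a \emph{link};
\item each piece has at most $m$ \emph{entries}, that is, elements at which links end;
\item a chain of links, each starting in the piece where the previous one ends, has length at most $h$.
\end{itemize}

\begin{lemma}\label{lem:layers}
The model of Lemma~\ref{lem:closure} has a decomposition of height $N+1$ with a bounded set $X$.
\end{lemma}

\begin{proof}
We work in $G=C\setminus X$. By Lemma~\ref{lem:danger}, its set of stars is not dangerous. Suppose that a walk makes a turn at $v$, and call a neighbour of $v$ \emph{third} if it is neither the previous nor the next element of the walk. Then:
\begin{enumerate}
\item[(T1)] every step from $v$ to a third neighbour is prolific;
\item[(T2)] no step from a third neighbour to $v$ is prolific;
\item[(T3)] the step by which the walk reaches $v$ is not both prolific and one-way.
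\end{enumerate}
The first two are immediate. For (T3), let $(\eta,\theta)$ be the turn. If $\eta^-$ is not counted, then $(\eta^-,\theta,\eta^-)$ is compatible, so $\eta$ itself enters the turn.

\emph{The non-prolific part.} Let $U$ be the set of successors of $X$ in $G$. All of $G$ is reachable from $U$ within $G$. Let $T$ be the set reachable from $U$ by non-prolific steps in $G$, and let $F$ be a spanning forest of $T$ made of such steps and rooted at $U$. A \emph{chord} is a non-prolific step of $G$ that starts in $T$ and whose edge is not in $F$.

Attach to $F$ a new leaf for each chord. The branches of the resulting forest describe walks. By (T1) and \eqref{eq:turns}, each has at most $N+1$ branching vertices. So there are at most $|U|\Delta^{N+1}$ maximal branches, finite or infinite. This bounds the numbers of chords, leaves and maximal branches of $F$.

Let $Y$ consist of the roots and leaves of $F$, both ends of each chord, and the elements of $T$ that receive a prolific step of $G$ along an edge outside $F$. By (T2), each branch has at most $N$ interior elements of the last kind. So $Y$ is bounded. For $u\in T\setminus Y$ and an edge of $G$ at $u$ that is not in $F$,
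\begin{equation}\label{eq:trunk}
\text{a step out of $u$ along it is prolific, and a step into $u$ along it is not.}
\end{equation}
In particular, all edges within $T\setminus Y$ belong to $F$.

\emph{The remaining part.} Every step from $T$ to $G\setminus T$ is prolific. So each element of $G\setminus T$ is reached from $T$ by a path of prolific steps. A one-way step out of that element extends this path to a walk, and is therefore prolific too.

A \emph{block} is a component of the graph of two-way edges on $G\setminus T$. An \emph{inlet} of a block is a step of $G$ into it that starts in $T$ or is one-way. Every block has an inlet, and all inlets are prolific. An inlet followed by a path in the block is a walk, so all its steps are prolific. This has three consequences.

First, a block is a tree. Otherwise, follow an inlet and then a shortest path to a cycle. The last step is prolific, and enters a turn of the walk around the cycle. This contradicts (T2).

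Second, the inlets of a block end in at most $m$ elements. Consider the subtree spanned by finitely many such ends, and mark these ends and the branching vertices. A marked vertex in the interior of a path of this subtree receives a prolific step from a third neighbour. By (T2), a path has at most $N$ such vertices. Since degrees are at most $\Delta$, there are at most $\Delta^{N+2}$ marked vertices.

Third, suppose that a block has a step to some $u\in T\setminus Y$. By \eqref{eq:trunk}, this step is not prolific. So its edge is two-way, and the reverse step is an inlet. There is no other inlet, since a walk from it would make the step to $u$ prolific. Call such a block \emph{attached}.

\emph{The pieces.} Add $Y$ to $X$. As pieces, take the components of $F-Y$ together with their attached blocks, and each unattached block. Every other edge of $G-Y$ is a one-way inlet of an unattached block. A chain of such inlets, joined by paths inside the blocks, is a walk. By (T3) and \eqref{eq:turns}, the chain has length at most $N+1$. In particular, no such inlet starts in the block in which it ends, so the pieces induce trees. Finally, add each tree outside $C$ to the piece on which it hangs, or make it a new piece if there is none.
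\end{proof}

Links may still cause unbounded treewidth. We remove them one level at a time.

\begin{lemma}\label{lem:merge}
Suppose that a model of $(\Sigma,P)$ has a decomposition of height $h\ge1$ with set $X$. Then some model has a decomposition of height $h-1$ whose set is bounded computably in $P$ and $|X|$.
\end{lemma}

\begin{proof}
A \emph{sink} is a piece with entries and without outgoing links. It suffices to bound the number of sinks. We can then add their entries to $X$, which splits them into trees without links and lowers the height.

Number the entries of each sink $B$. The \emph{behaviour} of $B$ records the types of its entries. It also records, for each set of facts of the entries and of $X$, which facts of the entries follow from it by local inferences within $B\cup X$ with conclusions in $B$. The number of behaviours is bounded. The \emph{timing} of $B$ is the vector of the ranks of the facts of its entries. We call $B$ \emph{pinned} if it meets $\Need(X)$. At most $\delta|X|$ sinks are pinned.

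An element $u$ has links to at most $\Delta$ sinks. To \emph{redirect} $u$ from $B$ to a sink $B'$ with the same behaviour is to move its links from the entries of $B$ to the corresponding entries of $B'$. If the sinks of $u$ are sent to distinct sinks, this preserves the edge types at $u$. At the entries it adds only uncounted edges.

\emph{Finitely many sinks.} By Dickson's lemma, the timings of the sinks with a given behaviour have finitely many minimal values. Select a sink for each minimal value, and repeat this on the remaining sinks, $\Delta$ times in all. For every unselected sink there are then $\Delta$ selected ones with the same behaviour and a timing that is nowhere larger. Delete all sinks that are neither selected nor pinned. Redirect each $u$ from its deleted sinks to distinct selected sinks of this kind, avoiding those to which it already has links. The old ranks still witness derivability, so we obtain a model with finitely many sinks.

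\emph{Boundedly many sinks.} Recompute the ranks and the sets $\Need(x)$. We show that the number of sinks can be reduced whenever it exceeds a computable bound.

Call $u\notin X\cup B$ a \emph{supplier} of $B$ if $u\in\Need(v)$ for an entry $v$ of $B$. Say that $B$ \emph{conflicts} with another sink if one of its suppliers has a link to that sink. The conflict graph has out-degree at most $m\delta\Delta$. Hence any set of sinks has a conflict-free subset containing a fraction $1/(2m\delta\Delta+1)$ of it. Now use the pigeonhole principle, and apply the Erd\H{o}s--Szekeres theorem once for each coordinate of the timing. Above a computable bound, we obtain unpinned sinks $B_1,\dots,B_{2\Delta}$ with the same behaviour and without conflicts, along which every coordinate of the timing is monotone.

We merge $B_{l+\Delta}$ into $B_l$, for $l\le\Delta$. Write $\bar\jmath$ for the member of $\{j,j-\Delta\}$ that lies in $\{1,\dots,\Delta\}$. Let $J(u)$ be the set of $j$ such that $u$ has a link to $B_j$. There is an injection $\iota_u:J(u)\to\{1,\dots,\Delta\}$ with
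\[
\iota_u(j)\le j\le\iota_u(j)+\Delta.
\]
To see this, extend $J(u)$ to a set $j_1<\dots<j_\Delta$ and send $j_l$ to $l$. If $J(u)=\{j\}$, we choose $\iota_u(j)=\bar\jmath$ instead. This case includes all suppliers of $B_j$.

Redirect each $u$ from $B_j$ to $B_{\iota_u(j)}$, simultaneously for all $j\in J(u)$, and delete $B_{\Delta+1},\dots,B_{2\Delta}$. The surviving sinks keep their suppliers, and $X$ keeps the neighbours that it needs. So $\Sigma$ holds.

We prove the following by induction on the old rank $t$.
\begin{enumerate}
\item[(A)] Every fact of rank $t$ outside $B_1,\dots,B_{2\Delta}$ is derivable.
\item[(B)] If a fact of an entry has rank $t$ in $B_j$, its counterpart in $B_{\bar\jmath}$ is derivable.
\end{enumerate}
For (A), the only new case is a fact of $u$ whose supporter is an entry of $B_j$. Put $l=\iota_u(j)$. Each premise at this entry has rank below $t$ in $B_j$. Since $l\le j\le l+\Delta$, monotonicity gives it rank below $t$ in $B_l$ or in $B_{l+\Delta}$. By (B), it is derivable in $B_l$, and the inference can be made along the redirected link.

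For (B), suppose first that the supporter is a supplier. Its link now ends in $B_{\bar\jmath}$, and the induction hypothesis provides the premises. Otherwise, unfold the derivation through the elements of $B_j$ that are not entries; their neighbours lie in $B_j\cup X$. This derives the fact within $B_j\cup X$ from facts of smaller rank of the entries and of $X$. The same implication holds in $B_{\bar\jmath}$, because the behaviours agree.

Finally, the other facts of each surviving $B_l$ follow, as before, from those of its entries and of $X$. We have a model with fewer sinks, the same set $X$ and no greater height. Repeating the reduction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ladder}, ``if'']
Apply Lemmas~\ref{lem:closure} and~\ref{lem:layers}, and then Lemma~\ref{lem:merge} $N+1$ times. If $(\Sigma,P)$ has a model, it has one that is a forest outside a bounded set. This gives a computable bound on its treewidth. Derivability of facts by local inferences is a monadic least fixed point, so being a model of $(\Sigma,P)$ is a monadic second-order property. Courcelle's theorem decides whether such a model exists.
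\end{proof}

\section{Relation with Other Work}\label{sec:related}

An ontology without proper axioms has no steps in its models. So the ontologies treated by Heymans et al.\ (2008a) lie on the decidable side of Theorem~\ref{th:ray}. Our translation follows theirs in representing DL predicates by free predicates. Their complexity bound also covers the ontology as part of the input, whereas ours is for a fixed ontology. $\mathcal{DL}$+\emph{log} (Rosati 2006) and Clopen knowledge bases (Bajraktari et al.\ 2018) allow disjunctive rules, and obtain decidability through safeness conditions.

Conceptual logic programs (Heymans et al.\ 2006) support counting but have no constants. The f-hybrid knowledge bases of Feier and Heymans (2013) combine $\mathcal{SHOQ}$ with forest logic programs, without inverse roles. This parallels the enriched $\mu$-calculi, which become decidable when one of inverses, nominals and counting is dropped (Bonatti et al.\ 2008). Theorem~\ref{th:ladder} keeps all three, together with recursion, and restricts the shape of the counted edges instead. Over finite models, the three have also been combined with tree-shaped reachability constraints (Kotek et al.\ 2015; Charatonik and Witkowski 2016).

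The grid in Section~\ref{sec:functions} is a variant of the known undecidability argument for the guarded fragment with a functional relation (Gr\"adel 1999). What is added is that every normal ontology with a ray supplies such a relation. Using least fixed points to constrain functional roles goes back to Bonatti and Peron (2004). Our reduction has to work with an arbitrary ladder, whose rungs lead in one direction and need not be injective.

Amarilli and Benedikt (2015) ask which classes of existential rules can be combined with all ontologies of a counting logic. We ask the converse question, for nonmonotonic rules. Classifications of individual ontologies are familiar from the data complexity of query answering (Hernich et al.\ 2017). Finite closures also underlie the decidability of stratified vocabularies (Abadi et al.\ 2010) and the construction of universal graphs by Cherlin et al.\ (1999).

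\section{Conclusions and Directions for Further Research}\label{sec:concl}

For normal ontologies, we have identified exactly when number restrictions make g-hybrid reasoning undecidable. Rays are the only obstacle for arbitrary guarded programs. Ladders are the only obstacle when the ontology and the programs are binary. Both can be detected from the ontology alone.

The exact complexity of $\Sat_2(\Sigma)$ for ladder-free ontologies remains open; the bounds in Lemma~\ref{lem:merge} are large. We have also not treated finite models, transitive roles in rules, or nested number restrictions whose subconcepts are hidden from the program.

\section*{References}
\begin{description}\small
\item Abadi, A., Rabinovich, A., and Sagiv, M. 2010. Decidable fragments of many-sorted logic. \emph{J. Symbolic Computation} 45.
\item Amarilli, A. and Benedikt, M. 2015. Combining existential rules and description logics. In \emph{IJCAI}. arXiv:1505.00326.
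\item Bajraktari, L., Ortiz, M., and \v{S}imkus, M. 2018. Combining rules and ontologies into Clopen knowledge bases. In \emph{AAAI}.
\item Bonatti, P., Lutz, C., Murano, A., and Vardi, M. 2008. The complexity of enriched $\mu$-calculi. \emph{Logical Methods in Computer Science} 4.
\item Bonatti, P. and Peron, A. 2004. On the undecidability of logics with converse, nominals, recursion and counting. \emph{Artificial Intelligence} 158.
\item Charatonik, W. and Witkowski, P. 2016. Two-variable logic with counting and trees. \emph{ACM Trans. Computational Logic} 17.
\item Cherlin, G., Shelah, S., and Shi, N. 1999. Universal graphs with forbidden subgraphs and algebraic closure. \emph{Advances in Applied Mathematics} 22.
\item Courcelle, B. 1989. The monadic second-order logic of graphs II: Infinite graphs of bounded width. \emph{Mathematical Systems Theory} 21.
\item Feier, C. and Heymans, S. 2013. Reasoning with forest logic programs and f-hybrid knowledge bases. \emph{Theory and Practice of Logic Programming} 13. arXiv:1110.2773.
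\item Gr\"adel, E. 1999. On the restraining power of guards. \emph{J. Symbolic Logic} 64.
\item Gr\"adel, E., Otto, M., and Rosen, E. 1997. Two-variable logic with counting is decidable. In \emph{LICS}.
\item Harel, D. 1986. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. \emph{J. ACM} 33.
\item Hernich, A., Lutz, C., Papacchini, F., and Wolter, F. 2017. Dichotomies in ontology-mediated querying with the guarded fragment. In \emph{PODS}.
\item Heymans, S., de Bruijn, J., Predoiu, L., Feier, C., and Van Nieuwenborgh, D. 2008a. Guarded hybrid knowledge bases. \emph{Theory and Practice of Logic Programming} 8. arXiv:0711.2155.
\item Heymans, S., Van Nieuwenborgh, D., and Vermeir, D. 2006. Conceptual logic programs. \emph{Annals of Mathematics and Artificial Intelligence} 47.
\item Heymans, S., Van Nieuwenborgh, D., and Vermeir, D. 2008b. Open answer set programming with guarded programs. \emph{ACM Trans. Computational Logic} 9. arXiv:cs/0603025.
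\item Kotek, T., \v{S}imkus, M., Veith, H., and Zuleger, F. 2015. Extending $\mathcal{ALCQIO}$ with trees. In \emph{LICS}.
\item Rosati, R. 2006. $\mathcal{DL}$+\emph{log}: Tight integration of description logics and disjunctive Datalog. In \emph{KR}.
\item Tobies, S. 2001. \emph{Complexity Results and Practical Algorithms for Logics in Knowledge Representation}. Ph.D. thesis, RWTH Aachen.
\end{description}
\end{document}
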